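\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\yy}{\mathbf{y}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\End}{End}

\title{Anchored opinion dynamics under continuous deviation functions:\\ global stability or universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

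\begin{document}
\maketitle

\begin{abstract}
In Eger's extension of the DeGroot model, an agent averages the opinions of her in-group with distorted opinions of her out-group. We determine which distortions guarantee that a society settles. Opinions lie in a convex body of any finite dimension, distortions come from an arbitrary family of continuous functions, weights need not be symmetric, and each agent puts some weight on a fixed interior opinion, her anchor. Exactly one of two cases occurs. In the first, the family respects a finite hierarchy of convex `speed limits', and every network has a globally attracting equilibrium. In the second, suitable networks approximate, along one axis of the opinion space, every monotone continuous updating rule with values in a fixed interval, and some networks are chaotic. For scalar opinions, the first case holds if and only if the nonconstant distortions are all $1$-Lipschitz on the quantile scale of one log-concave distribution. The second then holds if and only if, for some interval of possible truths, suitable societies are approximately wise in a way that survives small persistent perturbations. Bayesian reweighting of other agents' beliefs falls into the first case with two states of nature and into the second with three or more.
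\end{abstract}

\section{Introduction}

People rarely take an opponent's statement at face value. A voter reads a rival party's endorsement as a reason to doubt a policy, a negotiator discounts the other side's estimate, and an analyst corrects a lobbyist's forecast for the bias she suspects in it. Each of these habits is a simple rule. When many people apply such rules to one another repeatedly, it is far from clear whether their opinions come to rest, and whether the outcome depends on where they began.

Eger (2016) built these habits into the model of DeGroot (1974) by letting agents pass out-group opinions through \emph{deviation functions} before averaging. He showed that, when each agent has one continuous deviation function, a limiting consensus must be a fixed point of all the functions in use. Heterogeneous societies therefore typically fail to agree. What a society does instead is determined in his paper for \emph{soft opposition}, $\D(x)=-x$, on symmetric networks, where the answer is given by structural balance, as in Altafini (2013). For nonlinear functions, convergence is only observed in a simulation.

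The linear theory now covers directed and time-varying networks; see Shi, Altafini and Baras (2019). Nonlinear results give sufficient conditions or treat particular mechanisms. Proskurnikov, Matveev and Cao (2016) prove agreement in absolute value for a class of nonlinear signed protocols. Cerreia-Vioglio, Corrao and Lanzani (2024) study monotone, translation invariant aggregators. Bizyaeva, Franci and Leonard (2023) obtain multistability from saturating interactions. Tsirtsis et al.\ (2026) insert a distortion, representing an AI system that edits messages, into the model of Friedkin and Johnsen (1990). They prove convergence for affine contractions and report simulations in which nonlinear distortions prevent it. To our knowledge, no criterion is known that separates the families of distortions under which all networks settle from the others.

We give such a criterion for arbitrary families of continuous deviation functions on a convex body. Our main result concerns \emph{anchored} societies, in which every agent gives a positive, possibly tiny, weight to a fixed interior opinion. Four properties that differ greatly for a single society become equivalent when demanded of all anchored societies built from the family: uniqueness of equilibrium, convergence, absence of chaos, and global stability. They hold exactly when the family is nonexpansive, level by level, in a geometry that is compatible with averaging. Otherwise the family is universal: its societies can imitate any monotone continuous rule with values in a certain interval, and any continuous rule with such values if the family preserves no order. There is no intermediate case.

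The dividing line is not where one might expect it. For scalar opinions it is drawn by log-concavity, and the linear, logit and probit scales are three of the possible geometries. If the neutral point of soft opposition is moved off centre by an arbitrarily small amount, the projective version of the rule remains stable and the piecewise linear version is universal. Arbitrarily mild Bayesian corrections of others' beliefs are stable with two states of nature and universal with three, because of Simpson's paradox.

For scalar opinions, the same line decides a version of Eger's question about wisdom. DeGroot crowds can be wise (Golub and Jackson, 2010), but arbitrarily small persistent biases destroy their wisdom. Amir et al.\ (2021) repair this by changing the updating rule. We show that out-group discrimination can repair it too, in suitably structured societies and for truths in some interval, and that it can do so exactly in the universal case.

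Several of our ideas have classical models. Contraction in Finsler metrics is a standard route to stability (Nussbaum, 1994; Forni and Sepulchre, 2014), and Meyers (1967) proved a converse to Banach's theorem for a single map. Here one geometry on the opinion space must serve all networks at once. The alternative between an invariant norm and an expanding product is familiar for matrix semigroups (Rota and Strang, 1960; Berger and Wang, 1992). Our use of anchors follows the proof of the fixed point theorem of Earle and Hamilton (1970). The universality proof uses Poincar\'e's linearizing function at a repelling fixed point and approximation by neural networks (Hornik, 1991; Daniels and Velikova, 2010). That order constraints do not exclude complicated dynamics goes back to Smale (1976).

Section 2 sets out the model and two examples. Section 3 contains the dichotomy (Theorems \ref{thm:main} and \ref{thm:univ}). Section 4 treats scalar opinions: the log-concave criterion (Theorem \ref{thm:scale}), connected societies without anchors (Theorem \ref{thm:free}), and wisdom (Theorem \ref{thm:wise}). Section 5 concludes. The appendix holds the background results and all proofs.

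\section{Model}

The \emph{opinion spectrum} is a compact convex set $S\subset\R^d$, $d\ge1$, with nonempty interior $S^\circ$. Let $\F$ be the identity on $S$. Let $\DD$ be any family, finite or infinite, of continuous functions $\D:S\to S$.

A \emph{society} on the agents $[n]=\{1,\dots,n\}$ consists of
\begin{itemize}
\item a row-stochastic matrix $\mathbf W$, not necessarily symmetric;
\item functions $F_{ij}\in\{\F\}\cup\DD$, with $F_{ii}=\F$;
\item \emph{anchors} $z_i\in S^\circ$ and anchor weights $\lambda_i\in[0,1)$.
\end{itemize}
Agent $j$ is in the in-group of $i$ if $F_{ij}=\F$ and in her out-group otherwise. Opinions evolve by $\bb(t+1)=T\bb(t)$, where
\begin{equation}\label{eq:update}
[T\bb]_i=\lambda_iz_i+(1-\lambda_i)\sum_{j=1}^nW_{ij}F_{ij}(b_j).
\end{equation}
The fixed points of $T$, which we call \emph{equilibria}, are the Nash equilibria of the game with payoffs
\[
u_i(\bb)=-\lambda_i|b_i-z_i|^2-(1-\lambda_i)\sum_jW_{ij}|b_i-F_{ij}(b_j)|^2 .
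\]
The society is \emph{convergent} if $\bb(t)$ converges for every $\bb(0)\in S^n$. It is \emph{anchored} if all $\lambda_i>0$, and its \emph{margin} is
\[
\delta=\min_i\ \lambda_i\,\frac{\dist(z_i,\partial S)}{\diam S}.
\]

For $d=1$ and $\lambda_i\equiv0$, equation \eqref{eq:update} is Eger's continuous model. An anchor acts like a link with a constant deviation function, which his model also allows. For $\DD=\emptyset$ we obtain the Friedkin--Johnsen recursion. Throughout, anchors are parameters of the society and do not change with $\bb(0)$.

\begin{example}\label{ex:offcentre}
Let $S=[-1,1]$ and $0<c<1$. Suppose that opposition exchanges the two extremes but treats $c$, rather than $0$, as neutral. One such rule is the function $\D^{\rm lin}_c$ that interpolates linearly between $-1\mapsto1$, $c\mapsto c$ and $1\mapsto-1$. Another is
\[
\D^{\rm proj}_c(x)=\frac{a-x}{1-ax},\qquad a=\frac{2c}{1+c^2}.
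\]
Both are decreasing involutions. Both have slopes below $-1$ somewhere, and both tend uniformly to soft opposition as $c\to0$. We will see that they lie on opposite sides of the dichotomy.
\end{example}

\begin{example}\label{ex:bayes}
Let $S$ be the simplex of beliefs over $k\ge2$ states of nature, regarded as a convex body in its affine hull. An agent who suspects another of bias corrects that agent's belief by fixed likelihood factors $a_1,\dots,a_k$:
\[
[\D_a(x)]_i=\frac{a_ix_i}{\sum_ja_jx_j}.
\]
For $\varepsilon>0$, let $\mathcal B_{k,\varepsilon}=\{\D_a: a\in[1,1+\varepsilon]^k\}$ be the family of mild corrections.
\end{example}

\section{Global stability, chaos and universality}

We describe a geometry on $S$ by saying how fast an opinion may move at each point. The essential requirement is that the allowed pairs of position and velocity form a convex set. The definition is best read first with $U=\{0\}$ and $V=\R^d$.

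\begin{definition}[Speed limit]
Let $U\subsetneq V$ be linear subspaces of $\R^d$. A \emph{speed limit} on $V/U$ is a compact convex set $K\subset S\times(V/U)$ that has nonempty interior, contains $S\times\{0\}$, and is symmetric under $(x,v)\mapsto(x,-v)$.

A continuous path $\gamma:[0,L]\to S$ is \emph{admissible} if $\gamma(t)-\gamma(0)\in V$ for all $t$, the class $\bar\gamma(t)$ of this vector in $V/U$ is Lipschitz in $t$, and
\[
(\gamma(t),\bar\gamma'(t))\in K\quad\text{for almost all }t.
\]
A function $\D$ \emph{respects} $K$ if $\D\circ\gamma$ is admissible whenever $\gamma$ is.
\end{definition}

\begin{definition}[Tame and wild families]
The family $\DD$ is \emph{tame} if there are subspaces $\{0\}=V_0\subsetneq\dots\subsetneq V_r=\R^d$ and a speed limit on each $V_k/V_{k-1}$ such that every $\D\in\DD$ respects all $r$ speed limits. Otherwise $\DD$ is \emph{wild}.
\end{definition}

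Functions that are $1$-Lipschitz in a common norm form a tame family with $r=1$. So do the continuous self-maps of the closed unit disc that are holomorphic inside: by the Schwarz--Pick lemma they respect $|v|\le1-|x|^2$. Several levels arise when some issues influence others without feedback. For instance, $\D(x_1,x_2)=(-x_1,q(x_1))$ on $[-1,1]^2$ is tame with $r=2$ for every continuous $q:[-1,1]\to[-1,1]$.

\begin{theorem}\label{thm:main}
For every family $\DD$ of continuous deviation functions, the following are equivalent.
\begin{itemize}
\item[(i)] Every anchored society has only one equilibrium.
\item[(ii)] Every anchored society is convergent.
\item[(iii)] Every anchored society has zero topological entropy.
\item[(iv)] Every anchored society has an equilibrium to which $\bb(t)$ converges, uniformly in $\bb(0)$.
\item[(v)] $\DD$ is tame.
\end{itemize}
If $\DD$ is tame with $r=1$, there is a norm on $\R^d$ such that any two trajectories of any anchored society with margin at least $\delta$ satisfy
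\begin{equation}\label{eq:rate}
\max_i\|b_i(t)-b_i'(t)\|\le\delta^{-1}(1-\delta)^{t-1}\max_i\|b_i(1)-b_i'(1)\|\qquad(t\ge1).
\end{equation}
This bound remains true if weights, functions and anchors vary over time with margin at least $\delta$.
\end{theorem}

For $d=1$ we always have $r=1$, and the norm is the absolute value. The bound \eqref{eq:rate} then depends neither on the number of agents nor on the tame family, however steep its members are.

\subsection*{Universality}

Call $\DD$ \emph{ordered} if there is a closed convex cone $C\neq-C$ such that $y-x\in C$ implies $\D(y)-\D(x)\in C$ for all $x,y\in S$ and $\D\in\DD$. For $d=1$ this says that all members are nondecreasing. A family that contains soft opposition is never ordered. A map between subsets of coordinate spaces is \emph{monotone} if each component is nondecreasing in each variable.

\begin{theorem}\label{thm:univ}
Let $\DD$ be wild. Then there are a linear functional $\ell$ on $\R^d$ and a compact interval $I\subset J:=\ell(S)$ of positive length with the following property. For every $m\ge1$, every continuous monotone $g:J^m\to I^m$ and every $\varepsilon>0$, there are an anchored society and a delay $\tau\ge1$ such that all trajectories satisfy
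\begin{equation}\label{eq:sim}
\bigl|\ell(b_i(t+\tau))-g_i\bigl(\ell(b_1(t)),\dots,\ell(b_m(t))\bigr)\bigr|<\varepsilon\qquad(i\le m,\ t\ge0).
\end{equation}
The society can be chosen with $W_{ij}>0$, $F_{ij}=F_{ji}$ and $\lambda_i<\varepsilon$ for all $i,j$. If $\DD$ is not ordered, the same holds for every continuous $g:J^m\to I^m$.
\end{theorem}

We call $\ell(b_i)$ the \emph{position} of agent $i$. The theorem holds although everybody listens to everybody, enmity is mutual, and no agent is close to being stubborn.

\begin{corollary}\label{cor:wild}
Let $\DD$ be wild.
\begin{itemize}
\item[(a)] Some anchored society has at least two equilibria.
\item[(b)] There are an anchored society, a delay $\tau$ and $c>0$ such that, for every sequence of signs $\omega_0,\omega_1,\dots$, some trajectory satisfies $\omega_t\,\ell(b_1(t\tau)-b_2(t\tau))\ge c$ for all $t$. This society is not convergent and has positive topological entropy.
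\item[(c)] There are a finite subfamily of $\DD$ and a delay $\tau$ for which the following problem is PSPACE-hard: given an anchored society with rational parameters and rational initial opinions, decide whether the position of agent $1$ exceeds the midpoint of $I$ at some multiple of $\tau$.
\end{itemize}
\end{corollary}

By (c), unless P $=$ PSPACE, no efficiently checkable condition such as structural balance can answer this question for any wild family.\footnote{Chistikov et al.\ (2020) prove a hardness result of this kind for majority dynamics on directed graphs.} We now return to Example \ref{ex:bayes}.

\begin{proposition}\label{prop:bayes}
For every $\varepsilon>0$, the family $\mathcal B_{2,\varepsilon}$ is tame. For $k\ge3$, the family $\mathcal B_{k,\varepsilon}$ is wild and not ordered.
\end{proposition}

Bayesian corrections preserve differences in log-odds. With two states, averaging cannot enlarge such differences. With three states it can, and a network can repeat the effect.

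\section{Scalar opinions}

In this section $S=[-1,1]$, and we may take $\ell(x)=x$ in Theorem \ref{thm:univ}.

\subsection{A description by log-concave scales}

Let $p$ be a log-concave probability density on $\R$, with support the closed interval $Y$. We call
\[
G:Y\to S,\qquad G(y)=-1+2\int_{-\infty}^yp(s)\,ds,
\]
a \emph{log-concave scale}. One may think of $y$ as a latent attitude and of $G(y)$ as the opinion expressed. The uniform, logistic and normal densities give the linear, logit and probit scales.

\begin{theorem}\label{thm:scale}
A family $\DD$ on $[-1,1]$ is tame if and only if there is a single log-concave scale $G$ such that each nonconstant $\D\in\DD$ satisfies $\D\circ G=G\circ h$ for some $1$-Lipschitz function $h:Y\to Y$.
\end{theorem}

\begin{example}\label{ex:sides}
On the logit scale $G=\tanh$, soft opposition corresponds to $h(y)=-y$ and $\D^{\rm proj}_c$ to $h(y)=2\operatorname{artanh}c-y$. All these functions together form a tame family.

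If a tame function is an involution, then $h$ is a $1$-Lipschitz involution and hence an isometry. The function is then continuously differentiable on $(-1,1)$. Since $\D^{\rm lin}_c$ has a kink at $c$, it is wild on its own, for every $0<c<1$.

Tame functions are also locally Lipschitz on $(-1,1)$. The society simulated in Example 2.2 of Eger (2016) uses $\operatorname{sgn}(x)\sqrt{|x|}$, so its family is wild. The convergence seen there does not extend to all anchored networks with the same functions.
\end{example}

\subsection{Connected societies without anchors}

Call a society \emph{free} if all $\lambda_i=0$, all $W_{ii}>0$, and $\mathbf W$ is strongly connected. Free societies belong to Eger's original model. The same criterion governs them when the family is heterogeneous enough.

\begin{theorem}\label{thm:free}
Let $\DD$ consist of nonconstant continuous functions on $[-1,1]$.
\begin{itemize}
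\item[(i)] If $\DD$ is tame, every free society is convergent.
\item[(ii)] Suppose that some member of $\DD$ is nonincreasing, and that no closed interval other than $S$, not even a single point, is mapped into itself by every member. If $\DD$ is wild, then Theorem \ref{thm:univ} and Corollary \ref{cor:wild}(b) hold with free societies in place of anchored ones.
\end{itemize}
Thus, for a family with a nonincreasing member and no such invariant interval, all free societies are convergent if and only if the family is tame.
\end{theorem}

For example, combine soft opposition with either function $\D$ of Example \ref{ex:offcentre}. An invariant interval has the form $[-s,s]$, and $\D(-s)>s$ for $0\le s<1$, so $S$ is the only one. With $\D^{\rm proj}_c$, every free society converges. With $\D^{\rm lin}_c$, free societies imitate every continuous rule with values in $I$.

\subsection{Wisdom}

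An \emph{$\eta$-perturbed trajectory} is a sequence in $S^n$ with $|b_i(t+1)-[T\bb(t)]_i|\le\eta$ for all $i$ and $t$. This allows for small biases and for a small weight on stubborn outsiders.

\begin{definition}[Robust wisdom]
A society is \emph{robustly $\varepsilon$-wise} on an interval $I\subset S$ if there are $\eta>0$, a time $t_0$ and a set $P$ of at least $(1-\varepsilon)n$ agents such that the following holds. Whenever the initial opinions are independent with a common mean $\mu\in I$, with probability at least $1-\varepsilon$ all $\eta$-perturbed trajectories starting from them satisfy $|b_i(t)-\mu|<\varepsilon$ for all $i\in P$ and $t\ge t_0$.
\end{definition}

\begin{theorem}\label{thm:wise}
Let $S=[-1,1]$. If $\DD$ is tame, no society, anchored or not, is robustly $\varepsilon$-wise on an interval $I$ with $\varepsilon<|I|/2$. If $\DD$ is wild and $I$ is the interval constructed for Theorem \ref{thm:univ}, then for every $\varepsilon>0$ some anchored society with all $W_{ij}>0$ is robustly $\varepsilon$-wise on $I$.
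\end{theorem}

Hence the modes of opposition that allow a society to retain the truth against persistent interference are exactly those that allow chaos.

\section{Concluding remarks}

For anchored societies with continuous deviation functions, we have separated the role of the mode of opposition from that of the network. Under a tame family, the network and the anchors determine a single outcome, and initial opinions are forgotten. Under a wild family, one society with two equilibria already implies the existence of others that are chaotic or computationally intractable. For scalar opinions this also qualifies Eger's pessimism about wisdom. Discrimination obstructs exact consensus, but wild discrimination lets a small group maintain an estimate of the truth that almost everyone else can follow.

The results for wild families assert that certain societies exist. These societies may be large, the interval $I$ may be short, and we make no claim about typical networks. Our constructions also use unequal weights $W_{ij}\ne W_{ji}$. The classification under symmetric weights remains open, as does an effective test for tameness.

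\appendix
\section{Background results and proofs}

Section A.1 states two known theorems. Section A.2 shows that anchors shorten admissible paths. Section A.3 studies the functions that networks can compute. Section A.4 derives the results in the text.

\subsection{Algebras and approximation}

\begin{theorem}[Schur's lemma and the density theorem; Lang, 2002, Ch.~XVII]\label{thm:density}
Let $N_1,\dots,N_q$ be pairwise non-isomorphic simple modules over a finite-dimensional unital real algebra $\A$. Then each $\Delta_i=\End_\A(N_i)$ is a division algebra, and the natural map $\A\to\prod_i\End_{\Delta_i}(N_i)$ is onto.
\end{theorem}

\begin{theorem}[Hornik, 1991]\label{thm:hornik}
If $\sigma:\R\to\R$ is continuous, bounded and nonconstant, the functions $s\mapsto\sigma(c+a\cdot s)$, with $a\in\R^m$ and $c\in\R$, span a dense subspace of $C(X)$ for every compact $X\subset\R^m$.
\end{theorem}

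\subsection{Admissible paths}

Let $K$ be a speed limit on $V/U$. Its projection $B$ to $V/U$ is the unit ball of a norm $\|\cdot\|_B$, which we also apply to vectors of $V$. Constant paths are admissible, and so are convex combinations of admissible paths. Since $K$ is closed and convex, the almost everywhere condition in the definition is equivalent to
\[
\Bigl(\frac1{t-s}\int_s^t\gamma,\ \frac{\bar\gamma(t)-\bar\gamma(s)}{t-s}\Bigr)\in K\qquad\text{for all }s<t.
\]
Hence uniform limits of admissible paths are admissible.

Say that $\bb,\bb'\in S^n$ are \emph{joined in time $L$} if each $b_i$ is connected to $b_i'$ by an admissible path on $[0,L]$. In that case $\|b_i-b_i'\|_B\le L$.

\begin{lemma}\label{lem:contract}
The fibre of $K$ over any point of $S^\circ$ is a neighbourhood of $0$. If all members of $\DD$ respect $K$ and $T$ has margin at least $\delta>0$, then:
\begin{itemize}
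\item[(a)] If $\bb,\bb'$ are joined in time $L$, then $T\bb,T\bb'$ are joined in time $(1-\delta)L$.
\item[(b)] If $\bb,\bb'\in T(S^n)$ and $b_i-b_i'\in V$ for all $i$, they are joined in time $\delta^{-1}\max_i\|b_i-b_i'\|_B$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z\in S^\circ$ and $\beta=\dist(z,\partial S)/\diam S$. Given $u\in B$, choose $y$ with $(y,u)\in K$. As $|z-y|\le(1-\beta)\diam S$, the point $z'=z+\beta(z-y)/(1-\beta)$ lies in $S$. Thus $(z,\beta u)=\beta(y,u)+(1-\beta)(z',0)\in K$. This proves the first statement. Taking $z=z_i$, it also gives
\begin{equation}\label{eq:slack}
\bigl(\lambda_iz_i+(1-\lambda_i)x,\ (1-\lambda_i)v+\delta u\bigr)\in K\qquad\text{for }(x,v)\in K,\ u\in B.
\end{equation}
If the paths $\gamma_j$ are admissible, so is $\sum_jW_{ij}F_{ij}\circ\gamma_j$. Apply \eqref{eq:slack} to its position $x$ and velocity $v$, with $u=\frac{1-\lambda_i}{1-\delta}v\in B$. The resulting velocity is $\frac{1-\lambda_i}{1-\delta}v$. So the $i$th image path remains admissible when run faster by the factor $1/(1-\delta)$, which proves (a).

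For (b), the segment from $b_i$ to $b_i'$ lies in $\lambda_iz_i+(1-\lambda_i)S$. By \eqref{eq:slack} with $v=0$, every velocity in $\delta B$ is allowed there.
\end{proof}

\subsection{Formulas and their derivatives}

Translate $S$ so that $0\in S^\circ$. A \emph{formula} is a map $S^m\to S$ built from the variables and from constants in $S$ by finitely many convex combinations and applications of members of $\DD$. Let $\M$ be the class of uniform limits of formulas. By uniform continuity, it is closed under substitution and convex combination.

Fix a smooth probability density $\kappa$ with support in $S^\circ$. For $\D\in\DD$ and $0<\eta<1$, define the \emph{smoothing}
\[
E(x)=\int\D((1-\eta)x+\eta z)\kappa(z)\,dz=\eta^{-d}\int_S\D(y)\,\kappa\Bigl(\frac{y-(1-\eta)x}{\eta}\Bigr)dy .
\]
Riemann sums for the first integral show that $E\in\M$. The second shows that $E$ extends smoothly to $\R^d$. Also $E\to\D$ uniformly as $\eta\to0$. A \emph{smooth formula} is built like a formula, but from smoothings. Smooth formulas belong to $\M$ and are dense in it.

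Let $\A$ be the real matrix algebra generated by the identity and all derivatives $E'(x)$ of smoothings at points $x\in S$. It contains all partial derivatives of smooth formulas. Put
\[
\Sigma=\{f'(0): f\text{ a smooth formula in one variable with }f(0)=0\}\subset\A .
\]
This set is convex, closed under products, and contains $0$ and the identity.

Choose $c_0\in(0,1)$ with $-c_0S/(1-c_0)\subset S$. If $f$ is a smooth formula and $y\in S$, then $c_0(f-y)$ is a smooth formula. For $x\in S^\circ$ and small $c>0$, so is $u\mapsto x+cu$, and hence so is $u\mapsto c_0(E(x+cu)-E(x))$. Therefore
\begin{equation}\label{eq:transport}
\text{a positive multiple of }E'(x)\text{ lies in }\Sigma\qquad(x\in S^\circ).
\end{equation}
The span of $\Sigma$ is a closed subalgebra of $\A$, so it equals $\A$.

Choose a maximal chain $\{0\}=V_0\subsetneq\dots\subsetneq V_r=\R^d$ of $\A$-invariant subspaces. The quotients $M_k=V_k/V_{k-1}$ are simple $\A$-modules. Write $A_k$ for the map that $A\in\A$ induces on $M_k$. Call the level $k$ \emph{bounded} if $\{A_k:A\in\Sigma\}$ is bounded. Integrating the derivative along a segment shows that every smooth formula $f$ in one variable satisfies
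\begin{equation}\label{eq:coset}
x-y\in V_k\ \Longrightarrow\ f(x)-f(y)\in V_k .
\end{equation}

\begin{lemma}\label{lem:bounded}
If level $k$ is bounded, some speed limit on $M_k$ is respected by all members of $\DD$. Hence a wild family has an unbounded level.
\end{lemma}

\begin{proof}
Fix a norm on $M_k$. Let $K$ be the closure of the set of pairs
\[
\Bigl(f(0),\ \sum_{j=1}^m(\partial_jf(0))_k\,u_j\Bigr),
\]
where $m$ is arbitrary, $f$ is a smooth formula in $m$ variables, and the $u_j$ lie in the unit ball of $M_k$. Combining formulas in disjoint sets of variables shows that $K$ is convex. It is symmetric, and it contains $S\times\{0\}$ and the unit ball over $0$, so it has nonempty interior.

To see that $K$ is bounded, let $Q\subset[m]$. Substitute one variable for those in $Q$ and $0$ for the others, subtract $f(0)$, and multiply by $c_0$. This gives $c_0\sum_{j\in Q}\partial_jf(0)\in\Sigma$. So all subset sums of the matrices $(\partial_jf(0))_k$ obey a bound independent of $f$ and $m$. Summing separately the positive and the negative values of each matrix entry bounds $\sum_j\|(\partial_jf(0))_k\|$. Thus $K$ is a speed limit.

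By the chain rule, $(x,v)\in K$ implies $(E(x),E'(x)_kv)\in K$ for every smoothing $E$. Let $\gamma$ be admissible. Then $E(\gamma(t))-E(\gamma(s))$ is the image of $\gamma(t)-\gamma(s)$ under the average of $E'$ over the segment between the two points. That average lies in $\A$, is bounded, and tends to $E'(\gamma(s))$ as $t\to s$. Hence $E\circ\gamma$ is admissible. Letting $\eta\to0$, so is $\D\circ\gamma$.
\end{proof}

The next lemma extracts a single expanding direction. The algebraic obstacles to doing so are excluded because $S$ is bounded.

\begin{lemma}\label{lem:eigen}
If some level is unbounded, then some $A\in\Sigma$ has an algebraically simple real eigenvalue $\nu>1$ that exceeds the moduli of all its other eigenvalues.
\end{lemma}

\begin{proof}
For a level $k$, choose a linear section $\iota:M_k\to V_k$ and an open ball $O$ around $0$ with $\iota(O)\subset S^\circ$. Let $f$ be a smooth formula in one variable with $f(0)=0$. By \eqref{eq:coset}, $f(\iota u)\in V_k$ for $u\in O$. Let $\hat f(u)$ be its class in $M_k$. Then $\hat f'(u)=f'(\iota u)_k$, and $\hat f$ is bounded on $O$ by a constant independent of $f$.

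Suppose that $\End_\A(M_k)\ne\R$. This division algebra then contains a square root of $-1$, which makes $M_k$ a complex vector space on which every $A_k$ is complex linear. So $\hat f$ is holomorphic, and Cauchy's estimate bounds $\hat f'(0)$. Level $k$ is bounded.

Suppose that $M_k\cong M_j$ with $k<j$. By \eqref{eq:coset}, $f(\iota u+x)-f(x)\in V_k$ for small $x$. So $f'(\iota u)-f'(0)$ has range in $V_k\subset V_{j-1}$. This element of $\A$ annihilates $M_j$, and hence $M_k$. Thus $\hat f$ is linear on $O$, which again bounds $\hat f'(0)$. Level $k$ is bounded, and by the isomorphism so is level $j$.

Theorem \ref{thm:density} now gives, for every unbounded level $k$:
\begin{itemize}
\item[$(*)$] every real linear map of $M_k$ is induced by an element of $\A$ that induces $0$ on all other levels.
\end{itemize}

Some member of $\Sigma$ has spectral radius above $1$. Otherwise $|\operatorname{tr}(A_kA_k')|\le d$ for all $A,A'\in\Sigma$. For an unbounded $k$, the maps $A'_k$ span $\End(M_k)$ by $(*)$. The trace form is nondegenerate, so the $A_k$ would be bounded, a contradiction.

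The interior $\Sigma^\circ$ of $\Sigma$ in $\A$ is nonempty and dense in $\Sigma$. So we can choose an invertible $A\in\Sigma^\circ$ with spectral radius above $1$. The spectrum of $A$, with multiplicities, is the union of the spectra of the $A_j$. A level $k$ that attains the spectral radius is unbounded, because $\Sigma$ contains the powers of $A$. By $(*)$ we can make any small change to $A_k$ while staying in $\Sigma^\circ$ and fixing the other $A_j$.

In this way, first make the spectral radius of $A_k$ strictly the largest, and then make its eigenvalues distinct. In a real basis, $A_k$ now consists of $1\times1$ blocks and $2\times2$ rotation--dilation blocks. Adjust one block so that its modulus is strictly the largest and its angle is a rational multiple of $\pi$. In some power $A^q$ this block is a multiple of the identity with factor above $1$. Moreover $A^q\in\Sigma^\circ$, since multiplication by $A^{q-1}$ is a linear automorphism of $\A$ that maps $\Sigma$ into itself. If the block has size two, increase one of its diagonal entries slightly.
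\end{proof}

For the rest of this subsection, let $\DD$ be wild. Fix $A=f'(0)$ as in Lemma \ref{lem:eigen}. Let $e$ and $\ell$ be right and left eigenvectors for $\nu$ with $\ell(e)=1$, so that $\nu^{-j}A^jv\to\ell(v)e$. For $d=1$ take $e=1$.

\begin{lemma}\label{lem:poincare}
There is a locally Lipschitz curve $\Phi:\R\to S$ with $\Phi(s)=se+O(s^2)$ as $s\to0$ such that
\[
\Phi_N(v):=f^N(\nu^{-N}v)\longrightarrow\Phi(\ell(v))
\]
uniformly on bounded subsets of $\R^d$. The function $\sigma=\ell\circ\Phi$ is strictly increasing on some interval $[-s_0,s_0]$ with $s_0>0$.
\end{lemma}

\begin{proof}
Use the norm $\|v\|=\sup_{j\ge0}\nu^{-j}|A^jv|$, in which $\|A\|\le\nu$. Choose $c$ with $\|f'(x)-A\|\le\nu c\|x\|$ on $S$. Choose $R>0$ so that the ball of radius $R$ lies in $S$ and $\exp(2cR/(\nu-1))\le2$. For $\|v\|\le R$, the points $x_j=f^j(\nu^{-N}v)$ satisfy $\|x_{j+1}\|\le\nu(1+c\|x_j\|)\|x_j\|$. By induction, $\|x_j\|\le2\|v\|\nu^{j-N}$ for $j\le N$. The chain rule then gives
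\begin{equation}\label{eq:deriv}
\|\Phi_N'(v)-\nu^{-N}A^N\|\le\prod_{j<N}(1+c\|x_j\|)-1\le\exp\Bigl(\frac{2c\|v\|}{\nu-1}\Bigr)-1 .
\end{equation}
In particular, all $\Phi_N$ are $2$-Lipschitz on this ball.

For fixed $j$ and $\|v\|\le R/2$, Taylor's formula yields, uniformly in $v$,
\[
\Phi_{N+j}(v)=\Phi_N\bigl(\nu^Nf^j(\nu^{-N-j}v)\bigr)=\Phi_N(\nu^{-j}A^jv)+O(\nu^{-N}).
\]
With $j=1$ and $v=se$, this shows that $\Phi_N(se)$ converges uniformly to a limit $\Phi(s)$ for $\|se\|\le R/2$. For general $v$, let $N\to\infty$ and then $j\to\infty$. The Lipschitz bound gives $\Phi_N(v)\to\Phi(\ell(v))$ uniformly for $\|v\|\le R/2$. The identity $\Phi_{N+j}(v)=f^j(\Phi_N(\nu^{-j}v))$ extends the convergence to every bounded set, with a locally Lipschitz limit that depends only on $\ell(v)$.

Finally, \eqref{eq:deriv} gives $\frac d{ds}\Phi_N(se)=e+O(|s|)$ uniformly in $N$. This proves the remaining assertions.
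\end{proof}

Put $I=\sigma([-s_0,s_0])$ and $J=\ell(S)$.

\begin{lemma}\label{lem:all}
For every continuous monotone $g:J^m\to I$ there is $q\in\M$ with
\[
\ell(q(x_1,\dots,x_m))=g(\ell(x_1),\dots,\ell(x_m)).
\]
If $\DD$ is not ordered, monotonicity is not needed.
\end{lemma}

\begin{proof}
Let $H\subset C(S^m)$ be the closure of the convex cone of functions $h=c+\sum_ja_j\,\ell\circ q_j$, with $c\in\R$, $a_j\ge0$ and $q_j\in\M$. For such an $h$ and large $N$, the map $\nu^{-N}(ce+\sum_ja_jq_j)$ is a convex combination of the $q_j$ and a constant in $S$. Applying $f^N$ and Lemma \ref{lem:poincare} gives $\Phi\circ h\in\M$. By continuity this holds for all $h\in H$. Consequently, for every $q\in\M$ in one variable,
\begin{equation}\label{eq:closure}
h\in H\ \Longrightarrow\ \sigma_q\circ h\in H,\qquad\text{where }\sigma_q=\ell\circ q\circ\Phi .
\end{equation}
Regard functions of $s\in J^m$ as functions on $S^m$ through $s_j=\ell(x_j)$. It suffices to show that $h=\sigma^{-1}\circ g$ lies in $H$, with the inverse taken on $[-s_0,s_0]$. Then $\Phi\circ h$ is the required map.

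\emph{Case 1: some $\sigma_q$ fails to be nondecreasing.} By density we may take $q$ to be a smooth formula. Then $\sigma_q$ is locally Lipschitz, so it has a negative derivative at some point $a$. For $h\in H$, the functions $(\sigma_q(a+\varepsilon h)-\sigma_q(a))/\varepsilon$ lie in $H$ and tend uniformly to $\sigma_q'(a)h$ as $\varepsilon\downarrow0$. So $H$ is a linear space. It contains all affine functions of $s$ and, by \eqref{eq:closure}, their compositions with $\sigma$. By Theorem \ref{thm:hornik}, it contains all continuous functions of $s$.

\emph{Case 2: every $\sigma_q$ is nondecreasing.} We first show that $\DD$ is ordered. Let
\[
C=\{v:\ell(A'v)\ge0\text{ for all }A'\in\Sigma\}.
\]
This closed convex cone is $\Sigma$-invariant. It contains $e$, because $\ell(q'(0)e)=\sigma_q'(0)\ge0$ for smooth formulas $q$ that fix $0$. It does not contain $-e$. By \eqref{eq:transport} and continuity, all $E'(x)$ map $C$ into itself. So all smoothings, and hence all members of $\DD$, preserve the order defined by $C$.

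It remains to show that every continuous monotone function $h$ of $s$ lies in $H$. Since $\sigma$ is nondecreasing, bounded and nonconstant, the ramp $\chi(u)=\min(1,\max(0,u))$ is a uniform limit of constants plus positive combinations of steep translates $\sigma(L(u-u_j))$. So $H$ is closed under composition with $\chi$.

Given $\varepsilon>0$, choose $\eta>0$ so that $h$ varies by at most $\varepsilon$ over distance $\eta$ in the maximum norm. Choose a finite set $\mathcal G\subset J^m$ such that every $s\in J^m$ has some $y\in\mathcal G$ with $y_j\le s_j\le y_j+\eta$ for all $j$. The functions
\[
\theta_y(s)=\chi\Bigl(1-m+\sum_j\chi\bigl(1+(s_j-y_j)/\eta\bigr)\Bigr),\qquad
\psi_c=\chi\Bigl(\sum_{y\in\mathcal G,\ h(y)\ge c}\theta_y\Bigr)
\]
lie in $H$. We have $\theta_y(s)=1$ if $s\ge y$, and $\theta_y(s)=0$ if $s_j\le y_j-\eta$ for some $j$. Hence $\psi_c=1$ where $h\ge c+\varepsilon$, and $\psi_c=0$ where $h<c-\varepsilon$. The finite sum $\min h+\varepsilon\sum_{i\ge1}\psi_{\min h+i\varepsilon}$ is therefore within $2\varepsilon$ of $h$.
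\end{proof}

\subsection{Proofs of the results in the text}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Assume $\varepsilon<1$. Apply Lemma \ref{lem:all} to each $g_i$, and approximate the resulting maps by formulas whose constants lie in $S^\circ$. Replace each constant $z$ by a high iterate of $x\mapsto(1-\varepsilon/2)x+(\varepsilon/2)z$, applied to a variable. We obtain formulas $q_i$ such that $\ell\circ q_i$ differs from the target by less than $\varepsilon$.

Write each $q_i$ as a tree whose leaves are variables. Each inner node takes a convex combination of its children, applies a member of $\DD$, or takes one step towards an anchor. Insert identity nodes so that every leaf is an only child and all leaves have the same depth $\tau\ge3$. Make each inner node an agent, with the root of $q_i$ as agent $i$. Replace each leaf $x_j$ by a link to agent $j$. In the resulting \emph{layered} society,
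\[
[T^\tau\bb]_i=q_i(b_1,\dots,b_m)\qquad\text{for all }\bb\in S^n,\ i\le m,
\]
so \eqref{eq:sim} holds.

As $\tau\ge3$, no agent listens to herself and no two agents listen to each other. We can therefore choose the functions on links of weight zero so that $F_{ij}=F_{ji}$ and $F_{ii}=\F$. By compactness, \eqref{eq:sim} survives small changes of the parameters. Such a change makes all $\lambda_i$ and all $W_{ij}$ positive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wild}]
Rescale positions affinely so that $I=[-1,1]$. Write $\langle u\rangle$ for the point of $I$ nearest to $u$.

(a) Take $m=1$, $g(s)=\langle2s\rangle$ and $\varepsilon=1/2$. In the layered society, make the $\lambda_i$ positive but leave $\mathbf W$ unchanged. Then $[T^\tau\bb]_1$ is a continuous function of $b_1$ alone. It maps the set of opinions with position at least $1/2$ into itself, and likewise the set with position at most $-1/2$. By Brouwer's theorem it has a fixed point in each. Giving every agent the value of her subtree at such a fixed point produces an equilibrium.

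(b) Take $m=2$, $\varepsilon=1/2$ and the monotone map
\[
g(u,v)=\bigl(\langle8(u+v)+8|u-v|-2\rangle,\ \langle8(u+v)-8|u-v|+2\rangle\bigr).
\]
For $(p,q)\in I^2$, the equations $u+v=(p+q)/16$ and $u-v=\pm(4+p-q)/16$ define two continuous right inverses $g_\pm$ of $g$. Their values lie in $Q=[-\frac14,\frac14]^2$ and satisfy $\pm(u-v)\ge1/8$.

Choose initial opinions that depend continuously on $y\in Q$ and give agents $1,2$ the positions $y$. Let $x_t(y)$ be their positions at time $t\tau$. The errors $\epsilon_t(y)=x_{t+1}(y)-g(x_t(y))$ are continuous and have maximum norm below $1/2$. Given $\omega_0,\dots,\omega_N$, define backwards
\[
\xi_{N+1}=0,\qquad\xi_t=g_{\omega_t}(\xi_{t+1}-\epsilon_t(y)).
\]
The map $y\mapsto\xi_0$ sends $Q$ continuously into itself, so it has a fixed point. For that $y$, induction gives $x_t(y)=\xi_t$ for $t\le N$. Every finite sign sequence thus occurs with gap $1/8$, and by compactness so does every infinite one. The $2^{N+1}$ trajectories found are uniformly separated by time $N\tau$, so the entropy is at least $(\log2)/\tau$. Alternating signs give a trajectory that does not converge.

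(c) Fix a deterministic linear bounded automaton with a PSPACE-complete language. View it as a cellular automaton on the tape that signals acceptance by a special symbol in the first cell. Assign one agent to each pair of a cell and a symbol, with agent $1$ assigned to acceptance. A position above $1/2$ means that the symbol is present, and one below $-1/2$ that it is absent. Each new bit is a disjunction of conjunctions of boundedly many old bits, taken from a fixed finite list. Extend these Boolean functions monotonically using $\max$, $\min$ and $s\mapsto\langle2s\rangle$. For each, fix a tree with rational parameters, positive anchor weights and error below $1/2$, all trees having the same depth $\tau$. Wiring copies of these trees together gives a society of linear size that performs one step of the automaton every $\tau$ periods.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
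Let $\DD$ be tame and let $T$ be anchored. Put $\Omega=\bigcap_tT^t(S^n)$. By compactness, $\Omega$ is nonempty and $T(\Omega)=\Omega$. We show by downward induction on $k$ that $b_i-b_i'\in V_k$ for all $\bb,\bb'\in\Omega$ and all $i$. This is trivial for $k=r$.

Assume it for some $k\ge1$, and use the speed limit on $V_k/V_{k-1}$. By Lemma \ref{lem:contract}(b), there is $L$ such that any two points of $\Omega$ are joined in time at most $L$. Any $\bb,\bb'\in\Omega$ are images under $T^t$ of points of $\Omega$. So Lemma \ref{lem:contract}(a) gives $\|b_i-b_i'\|_B\le(1-\delta)^tL$ for every $t$, which means $b_i-b_i'\in V_{k-1}$.

Thus $\Omega$ is a single point, and the nested compact sets $T^t(S^n)$ shrink to it. This is (iv). It implies (i) and (ii), and also (iii), since the entropy of $T$ equals that of its restriction to $\Omega$. If $\DD$ is wild, then (i), (ii) and (iii) all fail by Corollary \ref{cor:wild}.

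For $r=1$, apply Lemma \ref{lem:contract}(b) at time $1$ and Lemma \ref{lem:contract}(a) at each later step. This proves \eqref{eq:rate}, and it does not require the same operator at each step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
The speed limits on $\R$ are the sets $\{(x,v):|v|\le w(x)\}$, where $w$ is continuous and concave on $S$ and positive on $S^\circ$. Let $\varphi$ be a primitive of $1/w$, extended continuously to $S$ with values in $[-\infty,\infty]$. Put $X=\{x:|\varphi(x)|<\infty\}$, $Y=\varphi(X)$ and $G=\varphi^{-1}$. Then $G'=w\circ G$, and the right derivative of $\log G'$ is $w'_+\circ G$. So $G$ is a log-concave scale. Conversely, for a log-concave scale, the same identity shows that $w=G'\circ G^{-1}$ is concave on $S^\circ$, and $w$ extends continuously to $S$.\footnote{This correspondence between concave functions and log-concave distributions is well known; see Bobkov (1996).}

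We claim that a nonconstant path $\gamma$ is admissible if and only if it lies in $X$ and $\varphi\circ\gamma$ is $1$-Lipschitz. Sufficiency follows from $G'=w\circ G$. For necessity, let $s<t$ and $\gamma(s)\ne\gamma(t)$. There is a subinterval of $[s,t]$ on which $\gamma$ passes from the one value to the other while lying strictly between them at interior times. There $|(\varphi\circ\gamma)'|\le1$ almost everywhere. So both values of $\varphi$ are finite and differ by at most $t-s$.

Hence a nonconstant continuous $\D$ respects the speed limit exactly when $\D(X)\subset X$ and $h=\varphi\circ\D\circ G$ is $1$-Lipschitz. Constant functions respect every speed limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
For $k=2$, the maps are translations on the logit scale, so Theorem \ref{thm:scale} applies. Let $k\ge3$. Compositions of members of $\mathcal B_{k,\varepsilon}$ give the group of all $\D_a$ with $a\in(0,\infty)^k$, which acts transitively on $S^\circ$. Let $p$ be the uniform belief and $V=\{v:\sum_iv_i=0\}$. For $x\in S^\circ$ and $v\in V$,
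\[
[\D_x'(p)v]_i=kx_i(v_i-x\cdot v).
\]
Let $C\ne\{0\}$ be a closed convex cone in $V$ that is invariant under these derivatives. Letting $x\to(e_i+e_j)/2$ shows that $v\in C$ implies $(v_i-v_j)(e_i-e_j)\in C$. So $C$ contains some $e_i-e_j$, and with it $e_i-e_l$ and $e_l-e_j$ for every $l\ne i,j$. Repeating this reaches all ordered pairs, so $C=V$. The family is therefore not ordered.

Suppose that it is tame. Slow segments through $p$ in the directions of $V_1$ are admissible, so $V_1$ is invariant under the derivatives above. Hence $V_1=V$, and there is a single speed limit $K$. Slow segments show more generally that the derivative of $\D_a$ maps the interior of the fibre of $K$ over $x\in S^\circ$ into the fibre over $\D_a(x)$. By closure, it maps the whole fibre there. For $i\ne j$, put
\[
n_{ij}=\max\Bigl\{\frac{v_i}{x_i}-\frac{v_j}{x_j}:(x,v)\in K\Bigr\}>0 .
\]
The quantity maximized is the rate of change of $\log(x_i/x_j)$, which all $\D_a$ preserve. So $n_{ij}$ does not depend on $x\in S^\circ$.

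Fix distinct $i,j,l$ and a small $s>0$. Let $x_i=s$, let $x_m=s^2$ for $m\ne i,l$, and put the remaining mass on $l$. Choose $(x,v)\in K$ attaining $n_{il}$. The ratios $v_m/x_m$ have bounded differences, and $\sum_mv_m=0$. Hence $v_l/x_l=O(s)$, so that $v_i=sn_{il}+O(s^2)$ and $v_j=O(s^2)$. Exchanging the roles of $i$ and $j$, and attaining $n_{lj}$, we find $(x',v')\in K$ with $x'_j=s$, $x'_i=s^2$, $v'_j=-sn_{lj}+O(s^2)$ and $v'_i=O(s^2)$. The midpoint of the two pairs lies in $K$, so
\[
n_{ij}\ge\frac{v_i+v_i'}{s+s^2}-\frac{v_j+v_j'}{s+s^2}\longrightarrow n_{il}+n_{lj}\qquad(s\to0).
\]
For a pair $(i,j)$ minimizing $n_{ij}$, this is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
(i) Take $w,\varphi,X$ from the proof of Theorem \ref{thm:scale}. All $F_{ij}$ map $X$ into $X$. If $[T\bb]_i$ is an endpoint of $S$, then $F_{ij}(b_j)$ equals this endpoint whenever $W_{ij}>0$. In particular, $b_i$ does. If the endpoint is outside $X$, then all these $b_j$ are outside $X$. By strong connectivity it follows that
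\[
T(X^n)\subset X^n,\qquad T^n(S^n)\subset X^n\cup Z,
\]
where $Z$ is the finite set of equilibria with all coordinates in $S\setminus X$. Since $T$ preserves admissible paths, it is nonexpansive on $X^n$ for the metric $\rho(\bb,\bb')=\max_i|\varphi(b_i)-\varphi(b_i')|$.

The limit points of a trajectory lie in $X^n\cup Z$. If all of them lie in $Z$, then $\bb(t+1)-\bb(t)\to0$, and since $Z$ is finite the trajectory converges. Otherwise it has a limit point $\yy\in X^n$ and eventually lies in $X^n$. The numbers $\rho(\bb(t),\bb(t+1))$ decrease to some $R\ge0$. By continuity, $\yy(t)=T^t\yy$ satisfies $\rho(\yy(t),\yy(t+1))=R$ for all $t$. Also $\yy$ is a limit point of its own trajectory, because
\[
\rho(\yy(t'-t),\yy)\le\rho(\yy,\bb(t))+\rho(\bb(t'),\yy)\qquad(t'>t\ge n).
\]
If $R=0$, then $\yy$ is an equilibrium and $\rho(\bb(t),\yy)$ decreases to $0$.

Suppose that $R>0$. An opinion in $S^\circ$ stays in $S^\circ$. So for large $t$, each $y_i(t)$ is either constant or interior. For such $t$, let $U_t$ be the nonempty set of pairs $(i,\pm)$ with $\varphi(y_i(t+1))-\varphi(y_i(t))=\pm R$. We claim that $U_{t+1}\subset U_t$.

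Let $(i,+)\in U_{t+1}$; the other sign is symmetric. Join each $y_j(t)$ to $y_j(t+1)$ by a path $\gamma_j$ on $[0,R]$ with $\varphi\circ\gamma_j$ affine. The path $\Gamma=\sum_jW_{ij}F_{ij}\circ\gamma_j$ is admissible and interior, and $\varphi\circ\Gamma$ increases by $R$. So, almost everywhere,
\[
w(\Gamma)=\Gamma'\le W_{ii}\bigl(\gamma_i'-w(\gamma_i)\bigr)+\sum_jW_{ij}\,w(F_{ij}\circ\gamma_j)\le W_{ii}\bigl(\gamma_i'-w(\gamma_i)\bigr)+w(\Gamma).
\]
Thus $\varphi\circ\gamma_i$ has slope $1$, which proves the claim. Some pair $(i,\pm)$ therefore lies in $U_t$ for all large $t$, and $\varphi(y_i(t))\to\pm\infty$. This contradicts the fact that $\yy$ is a limit point of $\yy(t)$.

(ii) Let $\D\in\DD$ be nonincreasing with fixed point $c$. For $0<s<1$, the function $h=(1-s)\F+s\D$ satisfies $|h(x)-c|\le\max\{(1-s)|x-c|,\,2s\}$, because $x-c$ and $\D(x)-c$ have opposite signs. Iterating $h$ and letting $s\to0$ shows that the constant $c$ is a uniform limit of formulas without constants. The set of all constants with this property is closed, convex and invariant under $\DD$, so it is $S$. Hence formulas without constants are dense in $\M$. Using them in the proof of Theorem \ref{thm:univ}, and perturbing only $\mathbf W$, gives a free society. The proof of Corollary \ref{cor:wild}(b) uses only \eqref{eq:sim}.
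\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wise}]
Let $\DD$ be tame and $0<\eta<1$. For any society $T$, the operator $(1-\eta)T$ is that of an anchored society, and its trajectories are $\eta$-perturbed trajectories of $T$. By Theorem \ref{thm:main} they all have the same limit. No coordinate of this limit is within $\varepsilon$ of every $\mu\in I$. Since $\varepsilon<|I|/2\le1$, the society is not robustly $\varepsilon$-wise.

Let $\DD$ be wild. Divide $I$ by points $c_0<\dots<c_q$ with equal spacing $4\alpha<\varepsilon/4$, and put $I_k=[c_k-\alpha,c_{k+1}+\alpha]$. Choose a continuous nondecreasing $g:S\to I$ that equals $c_k$ within distance $\alpha$ of $c_k$. Then $g$ maps $I_k\cap S$ into $[c_k,c_{k+1}]$. As in the proof of Theorem \ref{thm:univ}, take a tree of depth $\tau$ that computes a formula $f$ with $|f-g|<\alpha/2$.

Add $L$ groups of $N$ agents each. The members of the first group copy the root of the tree. The members of each later group average the preceding group. The leaves of the tree are replaced by the average of the last group. Finally, add a set $P$ of agents who average all $LN$ group members, large enough to make up a fraction $1-\varepsilon$ of the society. Choose $L$ with $2\tau/L<\varepsilon/4$, and then $N$ with $L/(N\alpha^2)<\varepsilon$. Call this society $T_0$.

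Let $y_j(t)$ be the mean opinion of group $j$, and let $\Pi=L+\tau$. Along trajectories of $T_0$, for $0\le s\le\Pi$,
\begin{equation}\label{eq:ring}
y_j(t+s)=\begin{cases}y_{j-s}(t)&\text{if }s<j,\\ f(y_{j+\Pi-s}(t))&\text{if }s\ge j+\tau.\end{cases}
\end{equation}
For each $s$, this covers all but at most $\tau$ groups. For $s=\Pi$ it covers all groups.

Now change $T_0$ slightly so that all $\lambda_i$ and $W_{ij}$ are positive, and choose $\eta$ small. By uniform continuity, we can ensure that for $\Pi$ steps every $\eta$-perturbed trajectory of the new society stays coordinatewise within $\alpha/2$ of the $T_0$-trajectory with the same starting point.

Let $\mu\in[c_k,c_{k+1}]$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ all $y_j(0)$ lie in $I_k$. Suppose that all $y_j(t)$ lie in $I_k$ along a perturbed trajectory. By \eqref{eq:ring}, $y_j(t+\Pi)$ is within $\alpha$ of $g(y_j(t))$, so it lies in $I_k$ again. Hence all group means lie in $I_k$ at every multiple of $\Pi$. During the next $\Pi$ steps, \eqref{eq:ring} shows that each agent in $P$ is within
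\[
|I_k|+\frac{2\tau}L+\frac\alpha2<\varepsilon
\]
of $\mu$. The society is thus robustly $\varepsilon$-wise on $I$, with $t_0=1$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Altafini, C. (2013). Consensus problems on networks with antagonistic interactions. \emph{IEEE Transactions on Automatic Control} 58, 935--946.

Amir, G., I. Arieli, G. Ashkenazi-Golan and R. Peretz (2021). Robust naive learning in social networks. arXiv:2102.11768.

Berger, M. A. and Y. Wang (1992). Bounded semigroups of matrices. \emph{Linear Algebra and its Applications} 166, 21--27.

Bizyaeva, A., A. Franci and N. E. Leonard (2023). Nonlinear opinion dynamics with tunable sensitivity. \emph{IEEE Transactions on Automatic Control} 68. arXiv:2009.04332.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Annals of Probability} 24, 35--48.

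Cerreia-Vioglio, S., R. Corrao and G. Lanzani (2024). Dynamic opinion aggregation: long-run stability and disagreement. \emph{Review of Economic Studies} 91.

Chistikov, D., G. Lisowski, M. Paterson and P. Turrini (2020). Convergence of opinion diffusion is PSPACE-complete. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 34.

Daniels, H. and M. Velikova (2010). Monotone and partially monotone neural networks. \emph{IEEE Transactions on Neural Networks} 21, 906--917.

DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69, 118--121.

Earle, C. J. and R. S. Hamilton (1970). A fixed point theorem for holomorphic mappings. \emph{Proceedings of Symposia in Pure Mathematics} 16, 61--65.

Eger, S. (2016). Opinion dynamics and wisdom under out-group discrimination. \emph{Mathematical Social Sciences} 80, 97--107. arXiv:1306.3134.

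Forni, F. and R. Sepulchre (2014). A differential Lyapunov framework for contraction analysis. \emph{IEEE Transactions on Automatic Control} 59, 614--628.

Friedkin, N. E. and E. C. Johnsen (1990). Social influence and opinions. \emph{Journal of Mathematical Sociology} 15, 193--206.

Golub, B. and M. O. Jackson (2010). Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics} 2, 112--149.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 251--257.

Lang, S. (2002). \emph{Algebra}, revised third edition. Springer.

Meyers, P. R. (1967). A converse to Banach's contraction theorem. \emph{Journal of Research of the National Bureau of Standards} 71B, 73--76.

Nussbaum, R. D. (1994). Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. \emph{Differential and Integral Equations} 7, 1649--1707.

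Proskurnikov, A. V., A. Matveev and M. Cao (2016). Opinion dynamics in social networks with hostile camps: consensus vs.\ polarization. \emph{IEEE Transactions on Automatic Control} 61. arXiv:1508.05034.

Rota, G.-C. and G. Strang (1960). A note on the joint spectral radius. \emph{Indagationes Mathematicae} 22, 379--381.

Shi, G., C. Altafini and J. S. Baras (2019). Dynamics over signed networks. \emph{SIAM Review} 61. arXiv:1706.03362.

Smale, S. (1976). On the differential equations of species in competition. \emph{Journal of Mathematical Biology} 3, 5--7.

Tsirtsis, S., K. Rawal, C. Russell, B. Mittelstadt and S. Wachter (2026). AI-mediated communication can steer collective opinion. arXiv:2605.16245.

\endgroup
\end{document}
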